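\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\remark}{\medskip\noindent{\bf Remark} }

\begin{document}

\begin{center}
{\large\bf Optimality of the Karhunen--Lo\`eve basis in nonlinear
reconstruction of low rank signals in white noise}\\[1.5em]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}
Mallat and Zeitouni \cite{MZ} conjectured that no orthonormal basis does
better than the Karhunen--Lo\`eve (K-L) basis when a Gaussian vector is
approximated by its $M$ largest coefficients, and they proved this for $M=1$.
In this note we prove the conjecture for every Gaussian signal of rank $r$
observed in white noise (the spiked covariance model), provided that
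$M\ge 3r-5$. The dimension, the spectrum of the signal and the noise level are
arbitrary. For $r\le 2$ this covers every $M$, and we show that the K-L basis
is then optimal in distribution, for all $M$ at once. We do not settle the
conjecture for a general spectrum.

\section{The theorems}
Let $\bY=(Y_1,\ldots,Y_N)$ have independent centered Gaussian coordinates with
variances $\sigma_1\ge\cdots\ge\sigma_N\ge0$. Let $T$ be an orthogonal matrix
and put $\bX=T\bY$. For $x\in\R^N$ write $x^2=(x_1^2,\ldots,x_N^2)$, and let
$S_M(x)$ be the sum of the $M$ largest entries of $x^2$. For $1\le M<N$, the
mean square error of the best $M$-term approximation in the basis given by $T$
is
$$\cE(N,M,T)=E\big(|\bX|^2-S_M(\bX)\big)=\sum_{i=1}^N\sigma_i-ES_M(\bX)\,.$$
The conjecture states that $\cE(N,M,T)\ge\cE(N,M,I)$.

The vector $\bY$ is a signal of rank at most $r$ plus independent white noise,
where $1\le r<N$, exactly when
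\begin{equation}\label{spike}
\sigma_{r+1}=\sigma_{r+2}=\cdots=\sigma_N\,.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm-1}
Assume (\ref{spike}) and $M\ge 3r-5$. Then, for every orthogonal $T$,
$$\cE(N,M,T)\ge\cE(N,M,I)\,.$$
If $\sigma_N>0$, equality holds only when $\bX$ has independent coordinates,
that is, only for a K-L basis.
\end{theorem}

For signals of rank two the expectation can be removed.

\begin{theorem}\label{thm-2}
Assume (\ref{spike}) with $r\le2$. For every orthogonal $T$ there are random
vectors $\bX'$ and $\bY'$ on one probability space, with the laws of $\bX$ and
$\bY$, such that almost surely
$$|\bX'|=|\bY'|\quad\mbox{and}\quad S_M(\bX')\le S_M(\bY')\ \mbox{ for all }M\,.$$
\end{theorem}

We write $w\prec z$ if $z$ majorizes $w$, the shorter vector being padded with
zeros. Two standard facts from \cite{MOA} will be used. First, a symmetric
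function that is convex in the directions $e_i-e_l$ is Schur convex, i.e.\
nondecreasing for $\prec$, and it is strictly so if the convexity is strict.
Second, a differentiable Schur convex function $V$ satisfies
$\partial_iV(z)\ge\partial_lV(z)$ whenever $z_i\ge z_l$. Throughout,
$\bG=(g_1,\ldots,g_N)$ is a standard Gaussian vector independent of everything
else.

\section{The case of $M\ge 3r-5$}
Both $\bX$ and $\bY$ can be produced by running a Brownian motion first in a
line, then in a plane containing that line, and so on up to dimension $r$, and
finally adding white noise. For $\bY$ these subspaces are coordinate subspaces.
We compare the two processes by means of the expected final value of $S_M$ for
the coordinate process. The comparison requires this value to be convex in the
\emph{squares} of the current coordinates, at fixed total energy. Gaussian
smoothing does not preserve such convexity in general. The main point is that
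the coordinates which carry only noise restore it.

Replacing each $\sigma_i$ by $\sigma_i+\varepsilon$ and letting
$\varepsilon\to0$, we may assume $\sigma_N>0$ in this section. For
$1\le d\le N$, $s>0$ and $z\in\R_+^d$, define
$$V_d(s,z)=ES_M\big(\sqrt{z_1}+\sqrt s\,g_1,\ldots,\sqrt{z_d}+\sqrt s\,g_d,
Y_{d+1},\ldots,Y_N\big)\,.$$
This function is symmetric in $z$. It is smooth up to the boundary of $\R_+^d$,
because the density of $(\sqrt{z_i}+\sqrt s\,g_i)^2$ is entire in $z_i$; see
(\ref{dens}) below. The definition and the heat equation give
\begin{equation}\label{glue}
V_1(\sigma_1,0)=ES_M(\bY),\qquad V_d(\sigma_d,(z,0))=V_{d-1}(\sigma_d,z)\,,
\end{equation}
\begin{equation}\label{heat}
\partial_sV_d=\sum_{i=1}^d\big(\partial_iV_d+2z_i\,\partial_i^2V_d\big)\,,
\end{equation}
where $\partial_i=\partial/\partial z_i$.

\begin{lemma}\label{lem-1}
Let $Q(u)=\sum_{i,l\le d}u_iu_l\,\partial_i\partial_lV_d(s,z)$.

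\noindent{\rm (a)} For all $d,s,z$ and $i\ne l$ one has $Q(e_i-e_l)>0$. Hence
$V_d(s,\cdot)$ is strictly Schur convex.

\noindent{\rm (b)} If $d<N$, $s\ge\sigma_{d+1}$ and $M\ge3d-5$, then
$Q(u)\ge0$ whenever $\sum_iu_i=0$.
\end{lemma}

\begin{proof}
Put $Z_i=(\sqrt{z_i}+\sqrt s\,g_i)^2$ for $i\le d$ and $Z_i=Y_i^2$ for $i>d$.
Let $f_1^i$ be the density of $Z_i$, and let $F^i(t)=P(Z_i>t)$. Then
$$V_d(s,z)=\int_0^\infty U\big(F^1(t),\ldots,F^N(t)\big)\,dt\,,$$
where $U(p)$ is the expected minimum of $M$ and a sum of independent Bernoulli
variables with means $p_1,\ldots,p_N$. The function $U$ is affine in each
variable. For $i\ne l$, its mixed derivative at $(F^1(t),\ldots,F^N(t))$ is
$-W_{il}(t)$, where
$$W_{il}(t)=P\big(Z_m>t\mbox{ for exactly $M-1$ indices }m\ne i,l\big)>0\,.$$

For $i\le d$ and $\nu=1,3,5$, let $f^i_\nu$ and $F^i_\nu$ be the density and
the tail of $s\chi^2_{\nu+2n}$, where $n$ is Poisson with mean $z_i/(2s)$. For
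$\nu=1$ this is the law of $Z_i$. Differentiating the Poisson weights, and then
using the usual recursion for chi-square tails, gives
$$\partial_iF^i_\nu=\frac{F^i_{\nu+2}-F^i_\nu}{2s}=f^i_{\nu+2}\,.$$
Thus $\partial_iF^i=f^i_3$ and $\partial_i^2F^i=-\partial_tf^i_5$. Since
$f_5^i$ vanishes at $0$ and at $\infty$, an integration by parts in the
diagonal terms yields
\begin{equation}\label{hess}
Q(u)=\int_0^\infty\Big(\sum_{i\le d}u_i^2f_5^i
\sum_{\substack{l\le N\\ l\ne i}}W_{il}f_1^l
-\sum_{\substack{i,l\le d\\ i\ne l}}u_iu_lW_{il}f_3^if_3^l\Big)dt\,.
\end{equation}
Part (a) follows at once.

For (b) we need two inequalities. With $\theta=\sqrt{z_it}/s$, summing the
Poisson series gives
\begin{equation}\label{dens}
f_1^i=\frac{e^{-(z_i+t)/(2s)}}{\sqrt{2\pi st}}\cosh\theta,\qquad
f_3^i=f_1^i\,\frac ts\,\frac{\tanh\theta}{\theta},\qquad
f_5^i=f_1^i\,\frac{t^2}{s^2}\,\frac{\theta-\tanh\theta}{\theta^3}\,.
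\end{equation}
By concavity, $\tanh y\ge(y/\theta)\tanh\theta$ on $[0,\theta]$. Therefore
$\theta-\tanh\theta=\int_0^\theta\tanh^2y\,dy\ge\frac13\theta\tanh^2\theta$,
and we obtain the first inequality,
\begin{equation}\label{turan}
(f_3^i)^2\le3f_1^if_5^i\,.
\end{equation}

Next, let $\sum_iu_i=0$, fix $i$ with $u_i\ne0$, and put
$A_i=\{l\le d:\ l\ne i,\ u_iu_l>0\}$. Some entry of $u$ has the sign opposite
to that of $u_i$, so $|A_i|\le d-2$. The second inequality is
\begin{equation}\label{bulk}
\sum_{l>d}W_{il}f_1^l\ \ge\ 2\sum_{l\in A_i}W_{il}f_1^l\qquad\mbox{for all }t>0\,.
\end{equation}
To prove it, let $h_l=f_1^l/F^l$ be the hazard rate of $Z_l$. If $l\le d<m$,
then $f_1^l/f_1^m$ is a constant multiple of
$$\cosh(\sqrt{z_lt}/s)\,\exp\Big(\frac t{2\sigma_m}-\frac t{2s}\Big)\,,$$
which is nondecreasing in $t$ because $\sigma_m\le s$. Integrating over
$(t,\infty)$ gives $h_l(t)\le h_m(t)$. Now let $B=\{m\ne i:Z_m>t\}$. By
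independence,
$$W_{il}f_1^l=h_l\,P(l\in B,\ |B|=M)\,.$$
When $|B|=M$, the number of indices in $B$ that exceed $d$ is at least
$M-d+1\ge2(d-2)\ge2|A_i|$. On this event, therefore,
$\sum_{l\in B,\,l>d}h_l\ge2\sum_{l\in B\cap A_i}h_l$. Taking expectations
proves (\ref{bulk}).

In (\ref{hess}), the pairs with $u_iu_l\le0$ contribute nonnegative amounts.
For the other pairs, (\ref{turan}) gives
$$u_iu_lf_3^if_3^l\le\tfrac32\big(u_i^2f_5^if_1^l+u_l^2f_5^lf_1^i\big)\,.$$
The integrand in (\ref{hess}) is thus at least
$$\sum_{i\le d}u_i^2f_5^i\Big(\sum_{\substack{l\le N\\ l\ne i}}W_{il}f_1^l
-3\sum_{l\in A_i}W_{il}f_1^l\Big)\,,$$
and this is nonnegative by (\ref{bulk}).
\end{proof}

We next extend $V_d$ to points with more than $d$ nonzero coordinates. Given
$x\in\R^N$, relabel the coordinates so that $x_1^2\ge\cdots\ge x_N^2$, and put
$$\tau_i=\frac{x_{i+1}^2+\cdots+x_N^2}{d-i},\qquad 0\le i\le d-1\,.$$
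Let $j$ be the first $i$ with $x_{i+1}^2<\tau_i$, and let $j=d-1$ if there is
no such $i$. Define
$$\pi_d(x)=(x_1^2,\ldots,x_j^2,\tau_j,\ldots,\tau_j)\in\R_+^d,\qquad
\bar V_d(s,x)=V_d(s,\pi_d(x))\,.$$

\begin{lemma}\label{lem-2}
The map $\pi_d$ is continuous and $x^2\prec\pi_d(x)$. If $z\in\R_+^d$ and
$x^2\prec z$, then $\pi_d(x)\prec z$, and consequently
$\bar V_d(s,x)\le V_d(s,z)$.
\end{lemma}

\begin{proof}
We have $x_i^2\le\tau_j$ for all $i>j$, which gives $x^2\prec\pi_d(x)$. If
$j\ge1$, then $x_j^2\ge\tau_{j-1}$, or equivalently $x_j^2\ge\tau_j$. So the
entries of $\pi_d(x)$ are in decreasing order.

Let $z\in\R_+^d$ majorize $x^2$. The sum of the $m$ largest entries of $z$ is
concave in $m$, is at least $S_m(x)$, and equals $|x|^2$ at $m=d$. For $m<d$ it
is therefore at least
$$\max_{0\le i\le m}\big(S_i(x)+(m-i)\tau_i\big)\,.$$
The vector $z=\pi_d(x)$ attains this bound, as one sees by taking
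$i=\min(m,j)$. This proves both minimality and continuity. The last assertion
follows from Lemma \ref{lem-1}(a).
\end{proof}

\begin{lemma}\label{lem-3}
Let $d<N$ and $M\ge3d-5$. Let $P$ be the orthogonal projection onto a
$d$-dimensional subspace $H$ of $\R^N$. Then, for $x\in H$, $s\ge\sigma_{d+1}$
and $t\ge0$,
$$E\,\bar V_d\big(s,x+\sqrt t\,P\bG\big)\le\bar V_d(s+t,x)\,.$$
\end{lemma}

\begin{proof}
Let $\Delta$ be the Laplacian of $H$. Fix $y\in H$, relabel the coordinates so
that $y^2$ is decreasing, and let $j$ be the index used in $\pi_d(y)$. Put
$k=d-j$ and $x'=(0,\ldots,0,x_{j+1},\ldots,x_N)$, and define
$$z(x)=\big(x_1^2,\ldots,x_j^2,|x'|^2/k,\ldots,|x'|^2/k\big)\in\R_+^d,\qquad
w(t,x)=V_d(s+t,z(x))\,.$$
For $x$ near $y$ we have $x_i^2\le|x'|^2/k$ for all $i>j$. Indeed, either $k=1$
or these inequalities are strict at $y$. Hence $x^2\prec z(x)$. By Lemma
\ref{lem-2}, the smooth function $w(t,x)$ is at least $\bar V_d(s+t,x)$ for $x$
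near $y$, with equality at $x=y$. We claim that
\begin{equation}\label{super}
\tfrac12\Delta w(t,y)\le\partial_tw(t,y)\,.
\end{equation}

Write $V=V_d(s+t,\cdot)$ and $z=z(y)$; all derivatives of $V$ are taken at $z$.
Set $b_a=y_ae_a$ for $a\le j$ and $b_a=y'/k$ for $j<a\le d$, so that
$\nabla z_a(y)=2b_a$ and $\sum_ab_a=y$. By symmetry, the derivatives
$\partial_aV$ with $a>j$ have a common value $q$. Since $P$ has trace $d$, the
chain rule gives
\begin{equation}\label{chain}
\tfrac12\Delta w=qd+\sum_{a\le j}P_{aa}(\partial_aV-q)
+2\sum_{a,c\le d}\langle Pb_a,b_c\rangle\,\partial_a\partial_cV\,.
\end{equation}
Schur convexity gives $\partial_aV\ge q$, and $P_{aa}\le1$. So the first two
terms together are at most $\sum_{a\le d}\partial_aV$.

For the last term, consider the symmetric matrix
$K_{ac}=z_a\delta_{ac}-\langle Pb_a,b_c\rangle$. For $u\in\R^d$,
$$\Big|P\sum_au_ab_a\Big|^2\le\sum_{a\le j}u_a^2y_a^2
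+\Big(\frac1k\sum_{a>j}u_a\Big)^2|y'|^2\le\sum_au_a^2z_a\,.$$
Equality holds throughout for $u=(1,\ldots,1)$, because $Py=y$. Thus $K$ is
positive semidefinite and annihilates $(1,\ldots,1)$, so it is a sum of
matrices $uu^\top$ with $\sum_au_a=0$. By Lemma \ref{lem-1}(b),
$\sum_{a,c}K_{ac}\,\partial_a\partial_cV\ge0$. The last term of (\ref{chain})
is therefore at most $2\sum_az_a\partial_a^2V$, and (\ref{super}) follows from
(\ref{heat}).

We conclude by the maximum principle. The function
$v(t,x)=E\bar V_d(s,x+\sqrt t\,P\bG)$ is continuous on $[0,\infty)\times H$,
and $\partial_tv=\frac12\Delta v$ for $t>0$. The function
$\psi=e^{(2d+5)t}(1+|x|^2)^2$ satisfies $\partial_t\psi>\frac12\Delta\psi$.
Suppose that, for some $\varepsilon>0$,
$$v(t,x)-\bar V_d(s+t,x)-\varepsilon\psi(t,x)$$
is positive somewhere on $[0,t_1]\times H$. Both $v$ and $\bar V_d$ grow at
most quadratically in $x$, so this function attains its maximum over that set
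at a point $(t_0,y)$, and $t_0>0$. Take $w$ as above for this $y$. Then
$v-w-\varepsilon\psi$ also has a local maximum at $(t_0,y)$ relative to
$[0,t_1]\times H$. Hence
$(\partial_t-\frac12\Delta)(v-w-\varepsilon\psi)\ge0$ at that point. By
(\ref{super}) this quantity is negative, a contradiction. Letting
$\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-1}]
Let $H_d$ be the span of the first $d$ columns of $T$, and let $P_d$ be the
orthogonal projection onto $H_d$. With independent copies $\bG_d$ of $\bG$, put
$$\bX_0=0,\qquad \bX_d=\bX_{d-1}+\sqrt{\sigma_d-\sigma_{d+1}}\,P_d\bG_d,
\qquad 1\le d\le r\,.$$
Then $\bX_d\in H_d$. By (\ref{spike}), the vector $\bX_r+\sqrt{\sigma_N}\,\bG$
has the same covariance as $\bX$, and hence the same law. Let
$a_d=E\bar V_d(\sigma_{d+1},\bX_d)$. Since $\bX_{d-1}\in H_d$ and
$M\ge3d-5$, Lemma \ref{lem-3} gives
$$a_d\le E\bar V_d(\sigma_d,\bX_{d-1})\,.$$
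For $d=1$ the right side is $ES_M(\bY)$. For $d\ge2$ it is at most $a_{d-1}$,
because Lemma \ref{lem-2} and (\ref{glue}) give
\begin{equation}\label{step}
\bar V_d(\sigma_d,x)\le V_d\big(\sigma_d,(\pi_{d-1}(x),0)\big)
=\bar V_{d-1}(\sigma_d,x)\,.
\end{equation}
Finally, by Lemma \ref{lem-1}(a) and (\ref{spike}),
\begin{equation}\label{last}
V_N(\sigma_N,x^2)\le V_N\big(\sigma_N,(\pi_r(x),0,\ldots,0)\big)
=\bar V_r(\sigma_{r+1},x)\,.
\end{equation}
Therefore
$$ES_M(\bX)=EV_N(\sigma_N,\bX_r^2)\le a_r\le\cdots\le a_1\le ES_M(\bY)\,,$$
which is the required inequality.

Suppose that the covariance
$\sigma_NI+\sum_{d\le r}(\sigma_d-\sigma_{d+1})P_d$ of $\bX$ is not diagonal.
Then for some $d\le r$ we have $\sigma_d>\sigma_{d+1}$ and $H_d$ is not a
coordinate subspace. Almost surely, $x=\bX_d$ has more than $d$ nonzero
coordinates. So do $x^2$ and $\pi_{d+1}(x)$, while $\pi_d(x)$ has at most $d$.
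By strict Schur convexity, (\ref{step}) with $d+1$ in place of $d$ is strict if
$d<r$, and (\ref{last}) is strict if $d=r$.
\end{proof}

\remark The hypothesis of Lemma \ref{lem-1}(b) cannot simply be dropped. Take
$M=N-1\ge2$, $s=\sigma_{d+1}=\cdots=\sigma_N$, $z_2=\cdots=z_d=0$, and let
$z_1\to\infty$. By (\ref{hess}) and (\ref{dens}), $Q(1-d,1,\ldots,1)$ tends to
a positive multiple of $(N-2)-3(d-2)=M-(3d-5)$. A proof of the full conjecture
along these lines would therefore need a further idea.

\section{The case of $r\le2$}
Call a function $f$ on $\R^N$ \emph{monotone} if it is bounded and Borel, and
$f(x)\le f(y)$ whenever $x^2\prec y^2$. The next lemma is due to Pinelis
\cite{Pi}; we include the short proof.

\begin{lemma}\label{lem-4}
If $f$ is monotone and $s>0$, then $x\mapsto Ef(x+\sqrt s\,\bG)$ is monotone.
\end{lemma}

\begin{proof}
Majorization is generated by transfers between two coordinates. Conditioning on
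the other coordinates, we may therefore take $N=2$. Monotonicity then means
that, on each circle about the origin, the function is even and
$\pi/2$-periodic in the angle, and nonincreasing on $[0,\pi/4]$. Integrate in
polar coordinates. As a function of the angle of $x$, the circle of radius
$\rho$ contributes a positive multiple of the convolution, on
$\R/\frac\pi2\mathbb Z$, of the restriction of $f$ with
$$\cosh(\kappa\cos\theta)+\cosh(\kappa\sin\theta),\qquad\kappa=\rho|x|/s\,.$$
This kernel is also even and nonincreasing on $[0,\pi/4]$, since
$\cosh(\kappa\sqrt u)$ is convex in $u$. The convolution of two such functions
is again of this kind: decompose both into level sets, and note that the
overlap of two arcs does not increase with the distance between their centers.
\end{proof}

\begin{lemma}\label{lem-5}
Let $t_1,t_2\in\R^N$ be orthonormal. For $\varphi\in\R/2\pi\mathbb Z$ put
$$m(\varphi)=S_1\big(t_1\cos\tfrac\varphi2+t_2\sin\tfrac\varphi2\big),\qquad
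m_0(\varphi)=\max\big(\cos^2\tfrac\varphi2,\sin^2\tfrac\varphi2\big)\,.$$
Then, for $\kappa\ge0$ and $1/2<c<1$,
$$\int_{\{m\le c\}}e^{\kappa\cos\varphi}d\varphi\ \ge\
\int_{\{m_0\le c\}}e^{\kappa\cos\varphi}d\varphi\,.$$
\end{lemma}

\begin{proof}
Write $c=\cos^2(\beta/2)$ with $0<\beta<\pi/2$, and let $\gamma=\pi-2\beta$.
The set $J_0=\{m_0\le c\}=\{|\cos\varphi|\le\cos\beta\}$ has length $2\gamma$.

The square of the $i$-th coordinate of
$t_1\cos\frac\varphi2+t_2\sin\frac\varphi2$ has the form
$p_i(1+\cos(\varphi-\varphi_i))/2$ with $p_i\le1$. So the set $C_i$ on which it
exceeds $c$ is either empty or an open arc of length at most $2\beta$. For
$\varphi\in C_i$, the line spanned by this vector makes an angle less than
$\beta/2$ with the $i$-th axis. Distinct axes are orthogonal, and distance in
$\varphi$ is twice the angle between the corresponding lines. Hence distinct
arcs $C_i$ are at distance at least $\gamma$.

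Enlarge each nonempty $C_i$ by $\gamma/2$ on both sides. The enlarged arcs are
open and disjoint, with lengths in $(\gamma,\pi]$. Let $\Psi$ be the complement
of their union. It contains their endpoints, and every arc of length $\gamma$
centered in $\Psi$ lies in $\{m\le c\}$.

We claim that there are $\psi_1,\psi_2\in\Psi$ at distance at least $\gamma$
with $\cos\psi_1+\cos\psi_2\ge0$. If both of $\pm\pi/2$ lie in $\Psi$, take
these. If the center of some enlarged arc has nonnegative cosine, take the
endpoints of that arc. In the remaining case all centers lie in
$(\pi/2,3\pi/2)$, and by symmetry we may assume that $\pi/2$ lies in an
enlarged arc $(\psi,\psi')$. Then $\psi>0$ and
$\gamma<(\pi+\gamma)/2<\psi'\le\psi+\pi$. Any other enlarged arc meeting
$[0,\psi]$ would also contain $\pi/2$, so $[0,\psi]\subset\Psi$. Now
$\psi_1=\max(0,\psi'-\pi)$ and $\psi_2=\psi'$ have the required properties.

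Let $J$ be the union of the two arcs of length $\gamma$ centered at $\psi_1$
and $\psi_2$. Then
$$J\subset\{m\le c\},\qquad|J|=|J_0|,\qquad
\int_J\cos\varphi\,d\varphi\ge0=\int_{J_0}\cos\varphi\,d\varphi\,.$$
Let $\ell$ be the affine function that agrees with $e^{\kappa u}$ at
$u=\pm\cos\beta$. Its slope is nonnegative, so
$\int_J\ell(\cos\varphi)\,d\varphi\ge\int_{J_0}\ell(\cos\varphi)\,d\varphi$.
The difference $e^{\kappa\cos\varphi}-\ell(\cos\varphi)$ is nonpositive on
$J_0$ and nonnegative elsewhere, so its integral over $J$ is also at least its
integral over $J_0$. Adding the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-2}]
We use Strassen's theorem in the form of \cite[Theorem 1]{KKO}: two laws on a
Polish space with a closed partial order have an ordered coupling if their
integrals are ordered for every bounded increasing Borel function. Apply it to
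the decreasing rearrangements of $\bX^2$ and $\bY^2$, ordered by $\prec$, and
lift the coupling by conditional distributions. It is then enough to show that
$Ef(\bX)\le Ef(\bY)$ for every monotone $f$. White noise is invariant under
$T$, so by Lemma \ref{lem-4} we may subtract $\sigma_N$ from all the variances.
We thus assume that $\sigma_i=0$ for $i>2$.

If $\sigma_2=0$, then $\bX^2\prec\bY^2$ surely. Otherwise write
$(Y_1,Y_2)=\pm R(\cos\frac\varphi2,\sin\frac\varphi2)$. Given $R$, the density
of $\varphi$ is proportional to $e^{\kappa\cos\varphi}$, where
$\kappa=R^2(\sigma_2^{-1}-\sigma_1^{-1})/4\ge0$. Let $t_1,t_2$ be the first two
columns of $T$. The function
$$F_R(u)=f\big(R\sqrt u,R\sqrt{1-u},0,\ldots,0\big)$$
is nondecreasing on $[1/2,1]$, and
$$f(\bX)\le F_R\big(\max(m(\varphi),1/2)\big),\qquad
f(\bY)=F_R\big(m_0(\varphi)\big)\,.$$
By Lemma \ref{lem-5}, given $R$, the variable $\max(m(\varphi),1/2)$ is
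stochastically smaller than $m_0(\varphi)$. The result follows.
\end{proof}

\remark The proof for $M=1$ in \cite{MZ} first replaces $\bX$ by independent
variables with the same variances. Van Handel's example, reported there, shows
that this replacement can decrease $ES_M$ when $M\ge2$. That example has rank
two, as do the covariances that Kunisky \cite{Ku} conjectures to be extremal
for Gaussian minima. The replacement thus fails within the class treated here,
and neither proof above uses it.

\remark For a general spectrum, Litvak and Tikhomirov \cite{LT} proved that
$\cE(N,M,I)\le C\,\cE(N,M,T)$ with a universal constant $C$, and Gao, Ji and
Liu \cite{GJL} proved that $ES_M(\bX)\le(1+O(M^{-1/2}))ES_M(\bY)$. Neither
result identifies the optimal basis. The comparison of two diffusions through
the convexity of a value function is a classical idea, see e.g.\ \cite{EJS},
and the levelling map $\pi_d$ appears in the formula for the $k$-support norm
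in \cite{AFS}. For $\kappa=0$, Lemma \ref{lem-5} is a circular analog of the
planar case of Vaaler's theorem on sections of the cube \cite{Va}.

\end{document}
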